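# CoPPA: Sampling Sequence Datasets with Fixed Item-lengths Exactly, in Near-linear Time for Bounded Itemset Length

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to sample uniformly among the sequence datasets that agree with an observed one on the length and item-length of every transaction and on the multi-support of every itemset. This is the second null model of SPEck (Jenkins et al. 2022). We show that the sampler proposed for it can miss all but an exponentially small fraction of the null set. Moreover, no polynomial-time sampler, exact or almost uniform, exists unless NP = RP. We then show that long itemsets are the only obstacle. Suppose the dataset has $m$ itemset occurrences, of $d$ distinct lengths, the largest being $\ell$. Our algorithm CoPPA returns an *exactly* uniform sample in expected time $m(\ell^d\log m)^{O(d)}$. For bounded $\ell$ this is near-linear, whatever the number and the lengths of the transactions. The same method approximates the size of the null set deterministically. Our results are theoretical, and the constants are large.

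**Keywords** Exact Sampling, Null Models, Parameterized Complexity, Significant Pattern Mining

*Coppa: an Italian cured meat, made from pork neck.*

## 1 Introduction

A sequential pattern is significant when its support is surprising under a null model. Surprise is usually measured by drawing random datasets from the model, so the conclusions depend on the sampler being correct.

Jenkins et al. (2022) consider three null models for sequence datasets. The first fixes the number of itemsets in each transaction and the number of occurrences of each itemset, and a single shuffle samples from it. The second also fixes the number of *items* in each transaction. For market basket data, every customer keeps both their number of visits and their total number of purchases. The sampler they give for this model shuffles itemsets of equal length, and then shuffles each transaction.

That sampler never lets a customer with baskets of sizes $1,3$ trade them for baskets of sizes $2,2$, although the model allows it. We therefore ask: *what does exact sampling cost when only the sum of the itemset lengths in each transaction is fixed, and not the lengths themselves?*

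**Contributions** Let $m$, $d$, and $\ell$ be as in the abstract.

- We show that the distinction matters. Already for $\ell=3$, a pattern with an exponentially small $p$-value can have estimated $p$-value 1 under the existing sampler (Sect. 4.1).
- We present CoPPA (Conditioned Profiles by Point-probability Approximation), an exact sampler with expected running time $m(\ell^d\log m)^{O(d)}$ on every dataset (Thm. 1). Transactions may be arbitrarily long. Direct dynamic programming has instead a running time of the form $m^{O(d)}$.
- We give a deterministic $(1\pm\varepsilon)$-approximation of the size of the null set, in time $m(\ell^d\log(m/\varepsilon))^{O(d)}$.
- We prove that the dependence on $\ell$ cannot be polynomial unless NP = RP, even for approximate sampling. Nor can $d$ replace $\ell$ as the parameter, unless W[1] has randomized fixed-parameter algorithms (Sect. 5).

## 2 Related Work

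Tonon and Vandin (2019) introduced the first null model above, and Pinxteren and Calders (2021) study permutations within transactions. Later models disregard the order of the transactions (Abuissa et al. 2023) or preserve joint degree information (Preti et al. 2024). We know of no published analysis of the item-length model other than that of Jenkins et al. (2022).

Hanhijärvi et al. (2009) showed that randomizing binary data under itemset frequency constraints is hard. Our reduction uses the classical device of making the informative solutions outnumber all others (Jerrum et al. 1986).

Our task reduces to sampling independent lattice vectors conditioned on their sum. Boltzmann rejection handles such constraints under regularity assumptions, with an exponent that grows with the dimension (Bodini and Ponty 2010). Our recursion is a form of probabilistic divide-and-conquer (Arratia and DeSalvo 2016). A recent preprint gives a polynomial-time exact sampler for contingency tables with arbitrary margins (OpenAI 2026). Our tables have non-uniform weights and a second constraint on each row, which makes the problem hard. They are the solutions of an $n$-fold integer program, for which *optimization* is fixed-parameter tractable (Hemmecke et al. 2013).

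We borrow several ideas. Diakonikolas et al. (2016), and independently Daskalakis et al. (2016), exploited the sparsity of the Fourier transform of a sum of random unit vectors. From the former we take inversion modulo a lattice fitted to the covariance. Jain et al. (2022) combine tilting and Fourier inversion for approximate counting. Lemma 1 is a standard bound on partition identities (Diaconis et al. 1996), and Lemma 3 adapts the Steinitz argument of Eisenbrand and Weismantel (2020).

Two difficulties remain. Our summands are unbounded, and each is itself conditioned on an arithmetic constraint. Also, Fourier inversion has *additive* error, so we need a worst-case lower bound on the probability of the observed totals, where no local limit theorem need hold. Lemmas 5 and 4, respectively, resolve them.

## 3 Preliminaries

A *dataset* $\mathcal D$ is an ordered list of $n$ *transactions*, each a non-empty sequence of itemsets. Transaction $i$ has *length* $k_i$, the number of its itemsets, and *item-length* $s_i$, the sum of their lengths (cardinalities). The *multi-support* $\rho(A)$ is the total number of occurrences of the itemset $A$.

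Let $m=\sum_i k_i$, and let $\ell_1<\dots<\ell_d=\ell$ be the itemset lengths that occur. Let $b_a$ be the number of occurrences of itemsets of length $\ell_a$. We assume $d\ge2$, as otherwise one shuffle suffices. Note that $d\le\min\{\ell,m\}$. Put $L=\lceil\log_2(4\ell m)\rceil$.

### 3.1 The Null Model and Profiles

The *null set* $\mathcal Z$ consists of all datasets with the same $k_i$, $s_i$, and $\rho$ as $\mathcal D$. The null distribution is uniform on $\mathcal Z$.

The *profile* of a transaction is the vector counting its itemsets of each length. The possible profiles of transaction $i$, and their weights, are

$$C_i=\Big\{c\in\mathbb Z_{\ge0}^d:\ \sum_a c_a=k_i,\ \sum_a\ell_ac_a=s_i\Big\},\qquad w_i(c)=\frac{k_i!}{\prod_a c_a!}.$$

A *configuration* is a tuple $(c_1,\dots,c_n)\in\prod_iC_i$, and its weight is $\prod_iw_i(c_i)$. Let $Z(y)$ be the total weight of the configurations with sum $y$.

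A dataset in $\mathcal Z$ is specified by a configuration with sum $b$, an ordering of the lengths in each transaction, and an ordering of the itemsets of each length. Hence

$$|\mathcal Z|=Z(b)\,\frac{\prod_a b_a!}{\prod_A\rho(A)!}.\tag{1}$$

To sample from $\mathcal Z$, it suffices to draw a configuration with sum $b$ proportionally to its weight, and then choose these orderings uniformly.

For $\theta\in\mathbb R^d$, let $X_1,\dots,X_n$ be independent, with $\Pr(X_i=c)\propto w_i(c)e^{\langle\theta,c\rangle}$ on $C_i$. Write $X_I=\sum_{i\in I}X_i$, $X=X_{\{1,\dots,n\}}$, and $p(y)=\Pr(X=y)$. For every *tilt* $\theta$, conditioning on $X=b$ gives the desired distribution on configurations.

### 3.2 Samplers and Classical Tools

Given $\mathcal D$, an *Exact Uniform Sampler* (EUS) outputs a uniform element of $\mathcal Z$. The output of an *$\varepsilon$-Almost Uniform Sampler* ($\varepsilon$-AUS) is within total variation distance $\varepsilon$ of uniform. Our algorithms use fair random bits. We count bit operations, with each itemset represented by an identifier and its length.

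Write $\mathrm e(x)=\exp(2\pi\mathrm i x)$, and let $\|x\|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. Besides standard concentration inequalities, we use three classical results.

**Fact 1** (Hobby and Rice 1965) *For every integrable $F:[0,n]\to\mathbb R^d$ there is a function $\chi:[0,n]\to\{\pm1\}$, with at most $d$ sign changes, such that $\int\chi F=0$.*

**Fact 2** (Steinitz lemma; Grinberg and Sevast'yanov 1980) *Vectors in $[-\Delta,\Delta]^d$ with sum zero can be ordered so that all partial sums lie in $[-d\Delta,d\Delta]^d$.*

**Fact 3** (Laguerre; see Craven and Csordas 2004) *Let $\sum_{j=0}^qf_jz^j$ be a real polynomial with only real zeros. Let $\psi$ be a real entire function of order at most one, whose zeros are real and lie outside $[0,q]$. Then $\sum_j\psi(j)f_jz^j$ has only real zeros.*

## 4 Sampling with Fixed Item-lengths

We first explain why shuffling is not enough, and then present CoPPA and its analysis.

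### 4.1 What Shuffling Misses

The procedure of Jenkins et al. (2022, Sect. 4.2.2) preserves every profile. For $d\le2$ this is harmless, because $k_i$ and $s_i$ determine the profile. In general it is not, and their Lemma 3 and Corollary 2 fail.

Take disjoint itemsets $A_1,A_2,A_3$ with $|A_j|=j$. Let $\mathcal D$ consist of $N$ copies of $\langle A_1,A_3\rangle$ and $N$ copies of $\langle A_2,A_2,A_2\rangle$. In a dataset of $\mathcal Z$, some $j$ transactions of the first kind become $\langle A_2,A_2\rangle$, and $j$ of the second kind become orderings of $A_1,A_2,A_3$. Thus

$$|\mathcal Z|=\sum_{j=0}^N\binom Nj^2\,2^{N-j}6^j\ \ge\ 8^N.$$

Shuffling reaches only the $2^N$ datasets with $j=0$. The pattern $\langle A_2,A_2,A_2\rangle$ is contained in $N-j$ transactions. Its $p$-value, the null probability of a support at least as large as the observed one, is therefore at most $4^{-N}$. Yet the estimate from shuffled datasets is always 1.

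### 4.2 CoPPA

**Theorem 1** *CoPPA (Alg. 1) is an EUS with expected running time $m(\ell^d\log m)^{O(d)}$. Moreover, for $\varepsilon\in(0,1)$, a floating-point number within a factor $1\pm\varepsilon$ of $|\mathcal Z|$ can be computed deterministically in time $m(\ell^d\log(m/\varepsilon))^{O(d)}$. The implied constants are absolute.*

The tilt is chosen by minimizing the convex function

$$f(\theta)=g(\theta)+\kappa\|\theta\|_1,\quad\text{where}\quad g(\theta)=\ln\sum_yZ(y)e^{\langle\theta,y-b\rangle},\quad\kappa=4d^2\ell L+4.$$

**Algorithm 1: CoPPA**

**Input:** dataset $\mathcal D$. **Output:** a uniform element of $\mathcal Z$.

1. Find $\theta$ with $f(\theta)\le\min f+m^{-2}$.
2. Call `split`$(\{1,\dots,n\},b)$, obtaining profiles $c_1,\dots,c_n$.
3. For each $i$, put the lengths prescribed by $c_i$ in uniformly random order.
4. For each $a$, shuffle the itemsets of length $\ell_a$ into the positions of that length.

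The procedure `split`$(I,y)$ works as follows.

- If $I=\{i\}$, set $c_i=y$ and return. Otherwise divide $I$ into halves $I',I''$.
- For $a=1,\dots,d$, draw $y'_a$ from the distribution of coordinate $a$ of $X_{I'}$, given that $X_I=y$ and that the earlier coordinates are $y'_1,\dots,y'_{a-1}$.
- Call `split`$(I',y')$ and `split`$(I'',y-y')$.

Given their sums, the two halves are independent. So the output is uniform, provided that the draws in `split` are exact. We implement them using additive approximations of point probabilities. Sect. 4.3 shows that few digits are needed, and Sect. 4.4 shows how to compute them.

### 4.3 The Observed Totals Are Not Too Unlikely

Call $u\in\mathbb Z^d$ *neutral* if $\sum_au_a=\sum_a\ell_au_a=0$. A *move* is a non-zero neutral vector $\gamma$ with $\|\gamma\|_1\le4\ell$, and hence $\|\gamma\|_\infty\le2\ell$. Let $\mathcal G$ be the set of moves. Write $u\sqsubseteq v$ if every $u_a$ lies between $0$ and $v_a$.

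**Lemma 1** *For $c,c'\in C_i$, the difference $c'-c$ is a sum of moves $\gamma\sqsubseteq c'-c$. Let $u\sqsubseteq c'-c$ be neutral, for instance the sum of some of these moves. Then $c+u,\ c'-u\in C_i$, and*

$$w_i(c+u)\,w_i(c'-u)\ge w_i(c)\,w_i(c'),\qquad w_i(c+u)\ge m^{-\|u\|_1}w_i(c).$$

*Proof* Pair the positive units of $c'-c$ with its negative units. Each pair gives a non-zero difference of lengths in $(-\ell,\ell)$, and these differences sum to zero. Order them by taking a positive one whenever the current sum is at most zero, and a negative one otherwise. All partial sums then lie in $(-\ell,\ell)$. By pigeonhole, some non-empty set of at most $2\ell$ differences sums to zero. It defines a move, which we remove before repeating.

The first inequality follows from the convexity of $x\mapsto\ln x!$. The second holds because all coordinates are at most $m$. □

The next lemma is an approximate log-concavity property of $p$.

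**Lemma 2** *For any tilt, and any $y,z$ with $p(y)p(z)>0$, there is $y'\in\mathbb Z^d$ with*

$$\|y'-(y+z)/2\|_\infty\le2d^2\ell\qquad\text{and}\qquad p(y')\ge e^{-O(d^2L)}\sqrt{p(y)p(z)}.$$

*Proof* Take configurations $(c_i)$ and $(c'_i)$ with sums $y$ and $z$. Apply Fact 1 to the function equal to $c'_i-c_i$ on $[i-1,i)$. Let $\alpha_i$ be the measure of the part of this interval where $\chi=-1$. Then $\sum_i\alpha_i(c'_i-c_i)=(z-y)/2$.

Call $i$ *cut* if its interval contains a sign change. There are at most $d$ cut indices. For every other $i$ we have $\alpha_i\in\{0,1\}$, and we put $u_i=\alpha_i(c'_i-c_i)$.

For a cut $i$, decompose $c'_i-c_i=\sum_j\gamma_j$ by Lemma 1. The polytope of the vectors $(x_j)$ with $0\le x_j\le1$ and $\sum_jx_j\gamma_j=\alpha_i(c'_i-c_i)$ has a vertex with at most $d$ fractional coordinates. Rounding it down gives a subsum $u_i$ within $2d\ell$ of $\alpha_i(c'_i-c_i)$ in the maximum norm.

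Map the pair to $(c_i+u_i),(c'_i-u_i)$. By Lemma 1, the product of the two probabilities does not decrease. The new sums have the form $y'$ and $y+z-y'$, both within $2d^2\ell$ of the midpoint.

The original pair can be recovered from the new one, the initial sign of $\chi$, the intervals containing the sign changes (with multiplicity), and the $c_i$ for cut $i$. So the map is at most $2(n+1)^d(m+1)^{d^2}$-to-one. Summing over all pairs,

$$p(y)p(z)\le e^{O(d^2L)}\sum_{y'}p(y')\,p(y+z-y').$$

There are at most $(4d^2\ell+1)^d$ terms. Take the larger factor of the largest one. □

**Lemma 3** *If $Z(y)>0$, then $Z(b)\ge Z(y)\exp\big(-\ell^{O(d)}L\,(1+\|b-y\|_\infty)\big)$.*

*Proof* Take a configuration with sum $y$. Transaction by transaction, decompose into moves the change that turns it into the observed configuration. Among these moves, choose an inclusion-minimal subcollection with sum $b-y$. No non-empty part of it sums to zero.

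Append $\|b-y\|_\infty$ vectors from $\{-1,0,1\}^d$ with sum $y-b$, and order everything by Fact 2. Within a run of consecutive moves, the partial sums are distinct. So the subcollection has at most $r=(1+\|b-y\|_\infty)(4d\ell+1)^d$ moves.

Applying them gives a configuration with sum $b$, and loses a factor at most $m^{4\ell r}$ in weight. Each image has at most $(n|\mathcal G|+1)^r$ preimages. Summing over configurations proves the claim. □

**Lemma 4** *For the tilt chosen in Alg. 1, $\ln(1/p(b))\le\ell^{O(d)}L^2$.*

*Proof* Let $Q=\{y:p(y)\ge(m+1)^{-d-1}\}$. As $X\in\{0,\dots,m\}^d$, we have $\Pr(X\notin Q)\le1/(m+1)$. So $\mathbb E[X\mid X\in Q]$ is within 1 of $\mathbb EX$ in the maximum norm.

By Carathéodory's theorem, this conditional mean is a convex combination of $d+1$ points of $Q$. Rounding the coefficients gives $4^L$ points of $Q$, with repetitions, whose average is within 2 of $\mathbb EX$. Place them at the leaves of a binary tree of height $2L$, and apply Lemma 2 at each internal node. At the root we obtain $y$ with

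$$\|y-\mathbb EX\|_\infty\le\kappa-2,\qquad p(y)\ge e^{-O(d^2L^2)}.$$

Put $\eta=m^{-2}$. We have $\partial_ag=\mathbb EX_{(a)}-b_a$, where $X_{(a)}$ is coordinate $a$ of $X$, and $\partial_a^2g\le m^2$ everywhere. Changing $\theta_a$ by $\sigma\eta$, with $\sigma=\pm1$, decreases $f$ by at most $\eta$. By Taylor's theorem,

$$\sigma\,\partial_ag(\theta)+\tfrac12+\kappa\,\frac{|\theta_a+\sigma\eta|-|\theta_a|}{\eta}\ \ge\ -1.$$

Using both signs gives $|\partial_ag|\le\kappa+2$, so $\|b-y\|_\infty\le2\kappa$.

If $|\theta_a|\ge\eta$, the choice $\sigma=-\operatorname{sign}\theta_a$ gives $\operatorname{sign}(\theta_a)(b_a-\mathbb EX_{(a)})\ge\kappa-2$, and so $\theta_a(b_a-y_a)\ge0$. The other coordinates contribute at least $-d\eta m\ge-1$ to $\langle\theta,b-y\rangle$. Therefore

$$p(b)=p(y)\,e^{\langle\theta,b-y\rangle}\frac{Z(b)}{Z(y)}\ \ge\ \frac{p(y)}{e}\cdot\frac{Z(b)}{Z(y)},$$

and Lemma 3 completes the proof. □

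### 4.4 Point Probabilities from Few Frequencies

From now on, $B$ is any integer with

$$B\ge B_0=\ell^{Cd}L^2,$$

where $C$ is a sufficiently large absolute integer constant. Thus $B$ exceeds each of the finitely many quantities of size $\ell^{O(d)}L^2$ that we meet, such as $|\mathcal G|$ and $4\ln(1/p(b))$.

#### 4.4.1 One transaction

We attach to each move a number that bounds the fluctuations from above and the smoothness from below. These numbers appear only in the analysis.

**Lemma 5** *For each $i$ there are a profile $c_i^*$, a set $T_i\subseteq C_i$ with $\Pr(X_i\notin T_i)\le e^{-2B}$, and numbers $\lambda_{i\gamma}\ge0$ for $\gamma\in\mathcal G$, with the following properties.*

*(a) Every $c\in T_i$ can be written as $c_i^*+\sum_\gamma N_\gamma(c)\gamma$, where*

$$0\le N_\gamma(c)\le B^2\sqrt{1+\lambda_{i\gamma}},\qquad\mathbb E\big[N_\gamma(X_i)^2;\ X_i\in T_i\big]\le B^4\lambda_{i\gamma}.$$

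*(b) For all $\gamma$ and $\xi\in\mathbb R^d$, $\ \operatorname{Var}\langle\xi,X_i\rangle\ge\lambda_{i\gamma}\langle\xi,\gamma\rangle^2/B$.*

*(c) For all $\gamma$ and $t\in\mathbb R^d$, $\ |\mathbb E\,\mathrm e(\langle t,X_i\rangle)|\le\exp\big(-\lambda_{i\gamma}\|\langle t,\gamma\rangle\|_{\mathbb Z}^2/B\big)+e^{-2B}$.*

*Proof* Drop the index $i$, and let $P$ be the probability mass function of $X_i$. Let $c^*$ be a mode, and put $T=\{c:P(c)\ge e^{-3B}P(c^*)\}$. The mass outside $T$ is at most $(m+1)^de^{-3B}\le e^{-2B}$. We first show that

$$|c_a-c_a^*|\le\frac B2\sqrt{\max\{c_a^*,B^2\}}\qquad\text{for all }c\in T.\tag{2}$$

Let $D=|c_a-c_a^*|$. We may assume $D\ge8\ell$. Decompose $c-c^*$ by Lemma 1, and divide the moves into two groups with sums $u,u'$ such that $|u_a|,|u'_a|\ge D/4$. Since $c^*$ is a mode,

$$3B\ \ge\ \ln\frac{P(c^*)}{P(c)}\ \ge\ \ln\frac{P(c^*+u)\,P(c^*+u')}{P(c^*)\,P(c)}.$$

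Every coordinate contributes a non-negative amount to the last expression. Coordinate $a$ contributes a sum of $|u_au'_a|$ unit second differences of $\ln x!$, each at least $1/(c_a^*+D)$. Hence $D^2\le48B(c_a^*+D)$, which implies (2).

Let $N_\gamma(c)$ be the multiplicity of $\gamma$ in a fixed decomposition of $c-c^*$ from Lemma 1. Fix $\gamma$, and put $h=\min\{c_a^*:\gamma_a\ne0\}$ and $\alpha=\langle t,\gamma\rangle$. By (2), $N_\gamma\le B\sqrt{\max\{h,B^2\}}$ on $T$.

*Case $h<B^2$.* Let $E=\{c:\gamma\sqsubseteq c-c^*\}$ and $\lambda_\gamma=P(E)$. On $T$, the number $N_\gamma$ is at most $B^2$, and it vanishes outside $E$. This gives (a).

For $c\in E$, Lemma 1 gives $P(c-\gamma)P(c^*+\gamma)\ge P(c)P(c^*)$, so $P(c-\gamma)\ge P(c)$. Consequently $P$ dominates the measure

$$\sum_{c\in E}P(c)\,\frac{\delta_c+\delta_{c-\gamma}}2,$$

which has mass $\lambda_\gamma$. The variance in (b) is therefore at least $\lambda_\gamma\langle\xi,\gamma\rangle^2/4$. The modulus in (c) is at most $1-\lambda_\gamma(1-|\cos\pi\alpha|)\le\exp(-4\lambda_\gamma\|\alpha\|_{\mathbb Z}^2)$.

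*Case $h\ge B^2$.* Put $\lambda_\gamma=h$, so that (a) holds. Partition the profiles into maximal segments $\{c+j\gamma:0\le j\le q\}$. On a segment, the probability of $j$ is proportional to $\binom qj\psi(j)$, where

$$\psi(x)=e^{x\langle\theta,\gamma\rangle}\,\frac{\Gamma(x+1)\,\Gamma(q-x+1)}{\prod_a\Gamma(c_a+x\gamma_a+1)}.$$

At each integer $x\notin[0,q]$, maximality makes some $c_a+x\gamma_a$ a negative integer. This cancels the simple pole of the numerator, so $\psi$ is entire. It is a quotient of entire functions of order one, and so has order at most one. Its zeros are real and lie outside $[0,q]$.

By Fact 3 applied to $(1+z)^q$, the generating polynomial of $j$ has only real zeros. Its coefficients are positive, so $j$ is distributed as a sum of independent Bernoulli variables. Let $v$ be its variance. Multiplying the Bernoulli characteristic functions gives

$$|\mathbb E\,\mathrm e(\alpha j)|\le\exp(-2v\sin^2\pi\alpha)\le\exp(-8v\|\alpha\|_{\mathbb Z}^2).$$

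Suppose that the segment meets $T$. Then its most likely point lies in $T$. By (2), the coordinates of this point on the support of $\gamma$ are at least $h/2$. They remain at least $h/4$ for $J+1$ steps in either direction, where $J=\lfloor\sqrt h/(8\ell)\rfloor$.

In this range, the second differences of $-\ln P$ along the segment are at most $4\|\gamma\|_2^2/h\le64\ell^2/h\le J^{-2}$. So $2J+1$ points have at least $1/e$ times the largest probability. Every atom of $j$ is thus at most $e/(2J+1)$. By Chebyshev's inequality, $3/4\le(4\sqrt v+1)\,e/(2J+1)$, whence $v\ge J^2/100\ge2h/B$.

The segments meeting $T$ have total mass at least $1-e^{-2B}$. Conditioning on the segment proves (b) and (c). □

#### 4.4.2 Many transactions

Fix $I'\subseteq I$ and $0\le a\le d$. Let $Y\in\mathbb Z^r$, with $r=d+a$, consist of $X_I$ followed by the first $a$ coordinates of $X_{I'}$. Put

$$H=(\mathrm{Id}+\operatorname{Cov}Y)^{1/2},\qquad\varphi(t)=\mathbb E\,\mathrm e(\langle t,Y\rangle),\qquad m_I=\sum_{i\in I}k_i.$$

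**Lemma 6** *There is an integer $1\le\Delta\le B$ such that:*

*(i) $\Pr\big(\|H^{-1}(Y-\mathbb EY)\|_2>B^7\big)\le e^{-B}/4$;*

*(ii) $|\varphi(t)|\le e^{-B}/4$, unless $t=z/\Delta+u$ with $z\in\mathbb Z^r$ and $\|Hu\|_2\le B^7$.*

*Proof* Write $Y=\sum_{i\in I}M_iX_i$. Each linear map $M_i$ is injective and sends moves into $V=\{-2\ell,\dots,2\ell\}^r\setminus\{0\}$. For $v\in V$ put

$$\lambda_v=1+\sum_{(i,\gamma):\,M_i\gamma=v}\lambda_{i\gamma}.$$

Each $i$ contributes at most one term to this sum.

Choose a basis $v_1,\dots,v_r\in V$ greedily: $v_j$ maximizes $\lambda_v$ outside the span of its predecessors. Put $\Lambda_j=\lambda_{v_j}$ and $\Delta=|\det(v_1,\dots,v_r)|$, and let $\xi_1,\dots,\xi_r$ be the dual basis. We have $|V|,\Delta\le B$. By Cramer's rule, $\Delta\xi_j\in\mathbb Z^r$, and $|\langle\xi_j,v\rangle|\le B$ for $v\in V$. By the greedy choice,

$$\langle\xi_j,v\rangle\ne0\ \Longrightarrow\ \lambda_v\le\Lambda_j.\tag{3}$$

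Let $\tilde X_i$ equal $X_i$ when $X_i\in T_i$, and $c_i^*$ otherwise. By Lemma 5(a) and (3), the independent variables $\langle\xi_j,M_i(\tilde X_i-c_i^*)\rangle$ are bounded by $B^4\sqrt{\Lambda_j}$ in absolute value. By Cauchy–Schwarz, their second moments sum to at most

$$|\mathcal G|\cdot B^2\cdot B^4\cdot|V|\Lambda_j\le B^8\Lambda_j.$$

The replacement changes $Y$ with probability at most $ne^{-2B}$. As $|\langle\xi_j,Y\rangle|\le rBm$, it changes the mean and the variance of $\langle\xi_j,Y\rangle$ by less than 1. Put $U_j=\langle\xi_j,Y-\mathbb EY\rangle$. Bernstein's inequality and the second moment bound give

$$\Pr\big(|U_j|>4B^5\sqrt{\Lambda_j}\big)\le(n+2)e^{-2B},\qquad\|H\xi_j\|_2\le2B^4\sqrt{\Lambda_j}.\tag{4}$$

Lemma 5(b) and $\|v_j\|_2^2\le B$ give $H^2\succeq\Lambda_jv_jv_j^{\mathsf T}/B$, that is, $\|H^{-1}v_j\|_2\le\sqrt{B/\Lambda_j}$. Since $Y-\mathbb EY=\sum_jU_jv_j$, part (i) follows from (4).

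Multiplying the bounds of Lemma 5(c), each capped at 1, gives for every $j$

$$|\varphi(t)|\le\exp\big(-(\Lambda_j-1)\|\langle t,v_j\rangle\|_{\mathbb Z}^2/B\big)+ne^{-2B}.$$

So if $|\varphi(t)|>e^{-B}/4$, then for every $j$ we have $\langle t,v_j\rangle=z_j+\epsilon_j$ with $z_j\in\mathbb Z$ and $|\epsilon_j|\le2B/\sqrt{\Lambda_j}$. Thus $t=\sum_jz_j\xi_j+u$, where $u=\sum_j\epsilon_j\xi_j$. The first term lies in $\mathbb Z^r/\Delta$, and $\|Hu\|_2\le4rB^5\le B^7$ by (4). □

#### 4.4.3 Computation

Let $\Phi_i(z)=\sum_{c\in C_i}w_i(c)e^{\langle z,c\rangle}$ for $z\in\mathbb C^d$.

**Lemma 7** *Let $\theta,t$ be rational vectors with at most $\beta$ bits, and let $\|\theta\|_\infty\le2m$. A floating-point approximation of $\Phi_i(\theta+2\pi\mathrm it)$ with error at most $2^{-\beta}\Phi_i(\theta)$ can be computed in time $k_i\operatorname{poly}(\ell,L,\beta)$. The same time suffices for the characteristic function at $t$, the mean, and the covariance of $X_i$, to additive error $2^{-\beta}$.*

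*Proof* Write $k=k_i$ and $s=s_i$. Then $\Phi_i(z)$ is the sum of $\prod_je^{z_{a_j}}$ over the words $a_1\cdots a_k$ with $\sum_j\ell_{a_j}=s$. Halve the positions recursively. This produces fewer than $2k$ pieces, of $O(L)$ distinct sizes.

Put $W=\ell\sqrt{k(\beta+L+3)}$. Call a word *balanced* if, in each piece, the lengths sum to within $W$ of $sk'/k$, where $k'$ is the size of the piece. Apply the inequality of Hoeffding (1963) for sampling without replacement, and a union bound. For *each* profile, all but a fraction $2^{-\beta-1}$ of its orderings are balanced. Restricting to balanced words thus costs at most $2^{-\beta-1}\Phi_i(\theta)$.

The restricted sum is computed by one convolution per piece size, of arrays with $O(W)$ entries. This takes $O(W^2L)$ arithmetic operations. In the expanded expression, each monomial is subject to $O(kW)$ relative rounding errors, and the absolute values of the monomials sum to at most $\Phi_i(\theta)$. So mantissas and exponents of $O(\beta+L)$ bits suffice.

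The characteristic function is $\Phi_i(\theta+2\pi\mathrm it)/\Phi_i(\theta)$. Its partial derivatives of order $j$ are bounded by $(2\pi m)^j$. Finite differences with $O(\beta+L)$ bits therefore give the first two moments. □

**Lemma 8** *Suppose that $\theta$ has $\operatorname{poly}(B)$ bits and $\|\theta\|_\infty\le2m$. After deterministic preprocessing in time $m_IB^{O(d)}$, each value $\Pr(Y=y)$ with $y\in\{0,\dots,m\}^r$ can be computed to additive error $e^{-B}$ in time $B^{O(d)}$.*

*Proof* Using Lemma 7, compute an integer vector $\bar y$ and an integer matrix $A$ that are entrywise within 1 of $\mathbb EY$ and $B^8H$. Since $H\succeq\mathrm{Id}$, the singular values of $H^{-1}A$ lie in $[B^8/2,\,2B^8]$.

Let $R=\{y:\|A^{-1}(y-\bar y)\|_2<1/2\}$. Lemma 6(i) gives $\Pr(Y\notin R)\le e^{-B}/4$, so for $y\notin R$ we answer 0. Distinct points of $R$ are incongruent modulo $A\mathbb Z^r$. Hence, for $y\in R$, the value $\Pr(Y=y)$ is within $e^{-B}/4$ of

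$$\Pr(Y\in y+A\mathbb Z^r)=\frac1{|\det A|}\sum_{t\in A^{-\mathsf T}\mathbb Z^r/\mathbb Z^r}\varphi(t)\,\mathrm e(-\langle t,y\rangle).\tag{5}$$

The right-hand side is an average. Omitting any terms of modulus at most $e^{-B}/4$ changes it by at most $e^{-B}/4$.

By Lemma 6(ii), every other term has a representative $t=z/\Delta+u$ with $z\in\{0,\dots,\Delta-1\}^r$ and $\|Hu\|_2\le B^7$. The integer vector $A^{\mathsf T}t$ is then within $2B^{15}$ of $A^{\mathsf T}z/\Delta$. Enumerate all $\Delta\le B$, all such $z$, and all such integer vectors, and remove the duplicates among the resulting $t$ modulo $\mathbb Z^r$. This leaves $B^{O(d)}$ frequencies.

Compute $\varphi$ at each of them, to error $e^{-2B}$, by Lemma 7. A query is answered by summing the corresponding terms of (5). □

### 4.5 Proof of Theorem 1

*The tilt.* As $Z(b)\ge1$, we have $f(\theta)\ge\kappa\|\theta\|_1$, while $f(0)\le m\ln d$. So $f$ attains its minimum in $[-m,m]^d$. It is convex, and $(m+\kappa)$-Lipschitz in each coordinate.

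The ellipsoid method minimizes such a function to error $m^{-2}$ with $\operatorname{poly}(d,L)$ approximate evaluations, on numbers with $\operatorname{poly}(d,L)$ bits (Grötschel et al. 1988, Sect. 4.3). Since $g(\theta)=\sum_i\ln\Phi_i(\theta)-\langle\theta,b\rangle$, Lemma 7 implements line 1 in time $m\operatorname{poly}(\ell,L)$.

*Exact draws.* Consider the draw of $y'_a$ in `split`$(I,y)$. We must choose $j\in\{0,\dots,m_I\}$ proportionally to

$$p_j=\Pr\big(Y=(y,y'_1,\dots,y'_{a-1},j)\big).$$

The sum $\tau=\sum_jp_j$ is the probability of the event $E$ on which we are conditioning. Let $U$ be uniform in $[0,1]$. The signs of the numbers $U\tau-(p_0+\dots+p_j)$ determine an exact draw.

For $B=B_0,2B_0,4B_0,\dots$, reveal the first $2B$ bits of $U$, and approximate all the $p_j$ by Lemma 8. This takes time $m_IB^{O(d)}$, and determines each of the above numbers to within $3(m+1)e^{-B}$. Stop when all signs are certain. This happens almost surely, and the outcome is exact.

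*Expected time.* Given $E$, precision $B$ is insufficient with probability $O(m^2e^{-B}/\tau)$. The algorithm encounters $E$ with probability $\Pr(E\mid X=b)\le\tau/p(b)$, and there are at most $(m+1)^{2d}$ possible events $E$ for this draw. So the overall probability that precision $B$ is insufficient is

$$O\big(m^2(m+1)^{2d}e^{-B}/p(b)\big)\le e^{-B/2},$$

by Lemma 4 and the choice of $B_0$. The expected cost of the draw is thus at most

$$m_I\Big(B_0^{O(d)}+\sum_Be^{-B/2}(2B)^{O(d)}\Big)=m_IB_0^{O(d)}.$$

Each call makes $d$ draws, and the $m_I$ sum to $O(m\log m)$ over the recursion. Lines 3 and 4 are Fisher–Yates shuffles. The total is $mB_0^{O(d)}=m(\ell^d\log m)^{O(d)}$.

*Counting.* Apply Lemma 8 to $Y=X$, with $B=B_0+\lceil\ln(4/\varepsilon)\rceil$. By Lemma 4, this gives $p(b)$ to relative error $\varepsilon/4$. Then use $Z(b)=p(b)e^{g(\theta)}$, Lemma 7, and (1). □

## 5 Long Itemsets Make Sampling Hard

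A sampler is handed one element of $\mathcal Z$, so hardness of feasibility does not imply hardness of sampling. We construct an easy dataset whose null set is dominated by solutions of a hard problem, whenever these exist.

A *binary constraint satisfaction problem* (CSP) has variables with domain $\{0,\dots,N\}$ and $J$ constraints. Each constraint lists the allowed pairs of values of two variables.

**Theorem 2** *From a binary CSP one can construct, in time $(JN)^{O(1)}$, a dataset with $d\le6J+2$ and $\ell,m\le(JN)^{O(1)}$ that has the following property. If the CSP is satisfiable, then a satisfying assignment can be read, in polynomial time, from at least $3/4$ of the datasets in $\mathcal Z$.*

*Proof* We encode assignments as vectors, and vectors as itemset lengths.

*Vectors.* Use $3J$ coordinates: one for each constraint, and one for each occurrence of a variable in a constraint. Order the occurrences of each variable cyclically.

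For each constraint and allowed pair, form a vector $v$ with a 1 in the coordinate of the constraint. For each of its two occurrences, with value $x$, add $x$ to the coordinate of that occurrence and $N-x$ to that of its successor. Every $v$ has coordinate sum $R=2N+1$ and at most five non-zero entries. Let $n_0$ be the number of these vectors.

Let $t$ equal 1 on the constraint coordinates and $N$ on the others, so that its coordinate sum is $JR$. A set of the vectors sums to $t$ exactly when it selects one pair per constraint, with equal values at all occurrences of each variable.

*Numbers.* Label the coordinates $j=1,\dots,3J$. Put $K=R(3J)^{10}+1$ and $\alpha_j=\sum_{h=1}^{10}j^hK^{h-1}$. For any of our vectors $v$, and any non-negative integer vector $v'$ with coordinate sum $R$,

$$\langle\alpha,v'\rangle=\langle\alpha,v\rangle\ \Longrightarrow\ v'=v.\tag{6}$$

Indeed, comparing coordinate sums and base-$K$ digits shows that $\sum_j(v'_j-v_j)F(j)=0$ for every polynomial $F$ of degree at most 10. Taking $F(x)=\prod_{j:v_j>0}(x-j)^2$ confines $v'$ to the support of $v$. Interpolation on that support then gives (6).

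*The dataset.* Put $U=R\max_j\alpha_j+1$ and $\sigma=(n_0+J)R$. Choose a polynomially bounded prime $q$ exceeding $U$, $\sigma^2$, and a large absolute constant. Use one itemset for each of the following *values*.

| Itemset | $\mathrm{on}_j$ | $\mathrm{off}_j$ | blank | anchor |
|---|---|---|---|---|
| Value | $q(U+\alpha_j)$ | $q\alpha_j$ | $0$ | $-RU$ |

The length of an itemset is its value plus $RU+1$. Since transaction lengths are fixed, fixing item-lengths amounts to fixing sums of values.

For each vector $v$, the dataset has a *short* transaction, with $v_j$ copies of $\mathrm{off}_j$ for each $j$, and $q$ blanks. It also has one *reservoir* transaction, with $t_j$ copies of $\mathrm{on}_j$ for each $j$, and $M=3J(R+q)$ anchors. Note that $m\le q^2$.

*The null set.* In any dataset of $\mathcal Z$, the short transaction of $v$ has length $R+q<2q$ and value $q\langle\alpha,v\rangle<qU$. Since $q\nmid RU$, reducing modulo $q$ shows that it contains either $0$ or $q$ anchors.

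- With no anchors, it contains no on-itemset, because a single one exceeds its value.
- With $q$ anchors, its other $R$ itemsets have total value $q(RU+\langle\alpha,v\rangle)$. By the choice of $U$, they are all on-itemsets. By (6), their count vector is $v$. Call such a transaction *active*.

There are $JR$ on-itemsets, so at most $J$ transactions are active. If exactly $J$ are, their vectors sum to $t$ and give a satisfying assignment.

*Counting.* Put $G_h=\binom{M+JR}{JR+hq}$. This is the number of ways to position the anchors in the reservoir when $h$ transactions are active. If the CSP is satisfiable, at least $G_J$ datasets have $J$ active transactions. To see this, activate the transactions of a solution and put the displaced itemsets in the reservoir, whose length and value are then correct.

By the choice of $M$, we have $\binom{M+JR}{x+1}\ge2\binom{M+JR}{x}$ for $x<J(R+q)$. Hence $G_h\le2^{-q}G_J$ for $h<J$.

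There are at most $m^\sigma$ placements of the $\sigma$ on- and off-itemsets. A placement determines which short transactions are active, and so their entire contents. Only the positions of the anchors in the reservoir remain to be chosen. The number of datasets with fewer than $J$ active transactions is therefore at most

$$m^\sigma2^{-q}G_J\le q^{2\sqrt q}\,2^{-q}G_J\le G_J/3.\qquad\square$$

**Corollary 1** *Unless NP = RP, no $\frac14$-AUS for this null model runs in expected time $(\ell m)^{O(1)}$. Unless W[1] has randomized fixed-parameter algorithms, none runs in expected time $F(d)(\ell m)^{O(1)}$ for a computable $F$.*

*Proof* On a satisfiable instance, one sample yields a satisfying assignment with probability at least $1/2$. Stopping the sampler after four times its expected time bound leaves probability at least $1/4$. Assignments can be verified, so the error is one-sided.

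For the first claim, express 3-coloring as a binary CSP. For the second, express $k$-clique as a binary CSP with $J=\binom k2$. □

## 6 Conclusion

We studied the null model that fixes the lengths and item-lengths of the transactions and the multi-supports of the itemsets. Shuffling itemsets of equal length does not, in general, sample from it, and no polynomial-time procedure does unless NP = RP. When itemsets have bounded length, CoPPA samples from it exactly in near-linear expected time, with no restriction on the transactions.

We have not implemented CoPPA, and its constants would have to be reduced before practical use. It remains open whether the factor $\ell^{O(d^2)}$ can be lowered to $\ell^{O(d)}$.
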